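\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{teor}{Theorem}[section]
\newtheorem{propos}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{remark}[teor]{Remark}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\WAOT}{\mathrm{WAOT}}

\title{The doctrinal paradox:\\ its monotone resolutions are the alternating sign matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of odd size $n$ must decide on the conjunction of two premises. We call \emph{resolution} of the doctrinal paradox any anonymous, deterministic and monotone rule that agrees with the issue-by-issue and case-by-case majority rules whenever these agree with each other. We classify all resolutions: an explicit formula puts them in bijection with the alternating sign matrices of order $(n+1)/2$. There are therefore $2,7,42,429,\dots$ of them for $n=3,5,7,9,\dots$, and those that treat both premises alike are counted by a Pfaffian. The classification extends to qualified majorities. We also show that the total number of admissible rules, whose enumeration was asked for by Alabert and Farr\'e, is $(4/3)^{3n^2/8+O(n)}$. For independent votes of equal competence, we compare the resolutions in ROC space and prove a jury theorem for each of them, with a critical competence that is read off its matrix. As $n$ grows, this competence lies between $0.618$ and $0.625+o(1)$ for almost every resolution.
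\end{abstract}

\noindent\textbf{Keywords}: Doctrinal paradox, judgement aggregation, alternating sign matrices, square ice, ROC space.

\section{Introduction: Resolving the doctrinal paradox}

On a single yes-or-no question, simple majority is singled out by the axioms of May \cite{May}, and the Condorcet Jury Theorem guarantees its reliability. For compound questions it is not even clear what majority voting means. Let a committee of $n=2m+1$ members decide on $P\wedge Q$, with the opinions distributed as in Table \ref{tab:votes}. The \emph{issue-by-issue} (or premise-based) rule accepts the conclusion if each premise has a majority. The \emph{case-by-case} (or conclusion-based) rule accepts it if a majority believes both premises. The two rules may disagree. This is the \emph{doctrinal paradox} of Kornhauser and Sager \cite{KS}, which List and Pettit \cite{LP} turned into a general impossibility theorem.

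\begin{table}[h]\centering
\begin{tabular}{r|cc}
 & $Q$ & $\neg Q$\\ \hline
$P$ & $x$ & $y$\\
$\neg P$ & $z$ & $t$
\end{tabular}
\caption{The votes. The paradox occurs when $x\le m$, $x+y>m$ and $x+z>m$.}\label{tab:votes}
\end{table}

The two classical rules are not the only ways out. Alabert and Farr\'e \cite{AF} proposed an intermediate one, the \emph{path-by-path} rule, and compared the three through their rates of false positives and false negatives. They called a rule \emph{admissible} if it depends monotonically on the table and is symmetric in the premises. They counted $36$ admissible rules for $n=3$, and left open the problem of enumerating them in general and choosing the best. The optimisation for given parameters was later carried out by Alabert, Farr\'e and Montes \cite{AFM}.

Our aim is to find \emph{all} the ways of resolving the paradox. We ask that the decision be a monotone function of the table, and that it follow the majorities when there is no paradox. The main result, Theorem \ref{th:main}, says that these rules are exactly
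\begin{equation}\label{eq:intro}
\text{accept $P\wedge Q$}\quad\Longleftrightarrow\quad x+\sum_{i\le y}\sum_{j\le z}a_{ij}>\frac n2\ ,
\end{equation}
where $(a_{ij})$ is an \emph{alternating sign matrix} of order $m+1$, and that different matrices give different rules. The identity matrix is the issue-by-issue rule, and the antidiagonal permutation matrix is the case-by-case rule. Other permutation matrices are other ways of pairing supporters of $P$ alone with supporters of $Q$ alone.

Alternating sign matrices arose in the study of determinants \cite{RR}, and their enumeration is a celebrated theorem of Zeilberger \cite{Z} and Kuperberg \cite{K}. Through (\ref{eq:intro}) their theory applies to voting. For instance, a court of nine judges has exactly $429$ resolutions, $67$ of which are admissible. The same point of view identifies all admissible rules with configurations of \emph{square ice}, and gives their number up to a factor $e^{O(n)}$ (Theorem \ref{th:count}). In the model of independent and equally competent voters of \cite{AF}, we then describe how well each resolution tracks the truth, and how well a typical one does (Theorems \ref{th:roc}--\ref{th:typical}).

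\bigskip

Respect for consistent majorities is a standard requirement in judgement aggregation; see Nehring, Pivato and Puppe \cite{NPP}. The closest classification we know of is that of Basile, Rao and Bhaskara Rao \cite{BRB}, who describe the $2^{n+1}$ anonymous non-manipulable rules for one binary question when voters may be indifferent. To our knowledge, the link between the doctrinal paradox and alternating sign matrices or square ice is new. The enumeration theorems for these objects are due to others, and are quoted in Theorem \ref{th:known}.

\bigskip

Section \ref{s:rules} defines the classes of rules, and Section \ref{s:model} the probabilistic model. Section \ref{s:asm} collects the combinatorial tools. The propositions of these three sections are proved in the Appendix. Section \ref{s:main} contains the main results with their proofs, Section \ref{s:ex} some examples, and Section \ref{s:disc} a discussion.

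\section{Decision rules}\label{s:rules}

Let $\mathbb T$ be the set of tables $(x,y,z,t)$ of non-negative integers with sum $n\ge1$. A table \emph{increases} when one member accepts one more premise, that is, when one unit moves
\[
\text{from $t$ to $y$,}\qquad\text{from $t$ to $z$,}\qquad\text{from $y$ to $x$,}\qquad\text{or from $z$ to $x$.}
\]
These four moves generate a partial order on $\mathbb T$. The following notions are those of \cite{AF}.

\begin{defi}
A \emph{decision rule} is a map $R\colon\mathbb T\to\{0,1\}$, where $1$ stands for accepting $P\wedge Q$. It is \emph{monotone} if it preserves the order, \emph{symmetric} if $R(x,y,z,t)=R(x,z,y,t)$ for all tables, and \emph{admissible} if it is both.
\end{defi}

Thus rules are always anonymous and deterministic. To include qualified majorities, fix an integer \emph{quota} $q$ with $n/2<q\le n$, and let
\[
N:=n-q+1
\]
be the number of members needed to block a proposition. Notice that $2N\le n+1\le 2q$. By \emph{simple majority} we mean the case $n=2m+1$, $q=N=m+1$.

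\begin{defi}
The issue-by-issue rule $R_1$ accepts if and only if $x+\min(y,z)\ge q$. The case-by-case rule $R_3$ accepts if and only if $x\ge q$. A table on which they differ is \emph{paradoxical}. A \emph{resolution} is a monotone rule that agrees with $R_1$ and $R_3$ on all other tables; equivalently, a monotone rule with $R_3\le R\le R_1$.
\end{defi}

Under simple majority, the path-by-path rule $R_2$ of \cite{AF} accepts if and only if $x+\lfloor\min(y,z)/2\rfloor\ge q$. It is an admissible resolution.

Subsets of $\ZZ^2$ will be regarded as graphs, with edges between points at distance one. Put
\[
\Delta:=\{(y,z)\in\ZZ^2:\ y\ge0,\ z\ge 0,\ y+z\le n+1\}\ .
\]

\begin{propos}\label{pr:rho}
A rule $R$ is monotone if and only if
\[
R(x,y,z,t)=1\iff x\ge\rho(y,z)
\]
for a function $\rho\colon\Delta\to\ZZ$ that vanishes on $y+z=n+1$ and decreases by $0$ or $1$ when $y$ or $z$ increases by one. The function $\rho$ is unique: for $y+z\le n$, it counts the rejected tables with the given $y$ and $z$. In particular, $R\le R'$ if and only if $\rho\ge\rho'$, and $R$ is symmetric if and only if $\rho$ is.
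\end{propos}

A \emph{height function} on a graph is an integer function on its vertices that changes by exactly $\pm1$ along each edge. Put $h(y,z):=2\rho(y,z)+y+z-n-1$. Since $x-t=2x+y+z-n$, the proposition says that the formula
\begin{equation}\label{eq:h}
R(x,y,z,t)=1\iff x-t>h(y,z)
\end{equation}
is a bijection between the monotone rules and the height functions on $\Delta$ that vanish on $y+z=n+1$. Admissible rules correspond in the same way to height functions on the half triangle $\Delta':=\{(y,z)\in\Delta: y\le z\}$, because every edge of $\Delta$ lies in $\Delta'$ or in its mirror image.

\section{Probabilistic model and ROC analysis}\label{s:model}

The classification and the counting results need no probabilistic assumption. To measure the performance of a rule we use the model of \cite{AF}. One of the four truth assignments to $P$ and $Q$ is the state of nature, and:
\begin{enumerate}
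\item[(C1)] The committee has odd size $n\ge3$ and the quota is simple majority.
\item[(C2)] Each member judges each premise correctly with probability $\theta\in(\frac12,1)$, the \emph{competence}.
\item[(C3)] Given the state of nature, the $2n$ individual judgements are independent.
\end{enumerate}

\begin{defi}
The true positive rate of a rule is $\TPR(R):=\PP_{P\wedge Q}\{R=1\}$, and its false negative rate is $\FNR(R):=1-\TPR(R)$. Its false positive rate $\FPR(R)$ is the largest probability of $\{R=1\}$ under the other three states. For a weight $w\in(0,1)$, its weighted area of the triangle is
\[
\WAOT_w(R):=\tfrac12-w\,\FPR(R)-(1-w)\,\FNR(R)\ .
\]
\end{defi}

For $w=\frac12$ this is the signed area of the triangle with vertices $(0,0)$, $(1,1)$ and $(\FPR,\TPR)$ in the ROC (Receiver Operating Characteristics) space. Larger values are better.

\begin{propos}\label{pr:lr}
Assume (C1)--(C3) and let $\gamma:=\theta/(1-\theta)$. The probabilities of a table under $\neg P\wedge Q$, $P\wedge\neg Q$ and $\neg P\wedge\neg Q$ equal its probability under $P\wedge Q$ multiplied, respectively, by
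\[
\gamma^{\,n-2(x+y)},\qquad \gamma^{\,n-2(x+z)},\qquad\text{and the product of these two factors.}
\]
For an admissible rule, $\FPR(R)=\PP_{P\wedge\neg Q}\{R=1\}=\PP_{\neg P\wedge Q}\{R=1\}$.
\end{propos}

\section{Alternating sign matrices and square ice}\label{s:asm}

\begin{defi}
An \emph{alternating sign matrix} (ASM) of order $N$ is an $N\times N$ matrix $A=(a_{ij})$ with entries in $\{0,1,-1\}$ such that, in each row and column, the non-zero entries alternate in sign and add up to $1$. Its \emph{corner sums} are
\[
D_A(y,z):=\sum_{i\le y}\sum_{j\le z}a_{ij}\ ,\qquad y,z\ge0\ ,
\]
where entries outside the matrix count as zero.
\end{defi}

Write $S_N:=\{0,\dots,N\}^2$. The next two propositions go back to Robbins and Rumsey \cite{RR}; see also Elkies, Kuperberg, Larsen and Propp \cite{EKLP}.

\begin{propos}\label{pr:corner}
The map $A\mapsto D_A$ is a bijection from the ASMs of order $N$ onto the functions on $S_N$ that equal $\min(y,z)$ on the boundary of the square and increase by $0$ or $1$ when $y$ or $z$ increases by one. These functions satisfy $\max(0,y+z-N)\le D_A(y,z)\le\min(y,z)$ on $S_N$.
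\end{propos}

Two ASMs $A$ and $B$, of orders $N$ and $N+1$, are \emph{compatible} if for all $(y,z)\in S_N$,
\begin{equation}\label{eq:comp}
\max\{D_B(y,z),\,D_B(y+1,z+1)-1\}\le D_A(y,z)\le\min\{D_B(y+1,z),\,D_B(y,z+1)\}\ .
\end{equation}
Let $\nu_+$ and $\nu_-$ denote the numbers of entries $+1$ and $-1$ of a matrix.

\begin{propos}\label{pr:comp}
Each $A$ is compatible with $2^{\nu_+(A)}$ matrices $B$, and each $B$ with $2^{\nu_-(B)}$ matrices $A$. There are $2^{N(N+1)/2}$ compatible pairs.
\end{propos}

For a finite connected $G\subset\ZZ^2$, let $F(G)$ be the number of height functions on $G$ up to an additive constant. When $G$ is a square, these are the configurations of square ice with free boundary. We use the following results without proof.

\begin{teor}\label{th:known}\
\begin{enumerate}
\item (Zeilberger \cite{Z}, Kuperberg \cite{K}.) The number of ASMs of order $N$ is
\begin{equation}\label{eq:asm}
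\prod_{j=0}^{N-1}\frac{(3j+1)!}{(N+j)!}\ .
\end{equation}
\item (Behrend, Fischer and Koutschan \cite{BFK}.) The number of symmetric ASMs of order $N$ is the Pfaffian
\begin{equation}\label{eq:dsasm}
\operatorname*{Pf}_{e\le i<j\le N-1}\Bigg((j-i)\sum_{k=0}^{i}\frac{3-\delta_{k,0}}{i+j-2k}\binom{i+j-2k}{i-k}\Bigg)\ ,
\end{equation}
where $e=0$ for even $N$ and $e=1$ for odd $N$.
\item (Lascoux and Sch\"utzenberger \cite{LS}.) The corner sum function of any ASM is a pointwise maximum, and also a pointwise minimum, of corner sum functions of permutation matrices of the same order.
\item (Lieb \cite{Lieb}; see Gangloff \cite{G} for a complete proof.) $\lim_{L\to\infty}F(S_L)^{1/L^2}=W:=(4/3)^{3/2}$.
\end{enumerate}
\end{teor}

Finally, we need three properties of height functions. Let $G\subset\ZZ^2$ be finite and connected, and $\partial\subset G$ non-empty. For $\xi\colon\partial\to\ZZ$, let $H(\xi)$ be the set of height functions on $G$ that extend $\xi$. The symbols $\PP_\xi$ and $\EE_\xi$ refer to the uniform law on $H(\xi)$. Between functions, $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

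\begin{propos}\label{pr:height}
Suppose that $H(\xi)$ and $H(\eta)$ are non-empty and that $\xi-\eta$ takes even values.
\begin{enumerate}
\item $|H(\xi)|\,|H(\eta)|\le|H(\xi\vee\eta)|\,|H(\xi\wedge\eta)|$.
\item If $\xi\le\eta$, then $\EE_\xi h(v)\le\EE_\eta h(v)$ for all $v\in G$.
\item If $v$ is joined to $\partial$ by a path in $G$ of length at most $d$, with $d\ge1$, then for all $s>0$,
\[
\PP_\xi\{|h(v)-\EE_\xi h(v)|\ge s\}\le2e^{-s^2/(2d)}\ .
\]
\end{enumerate}
\end{propos}

\section{Main results}\label{s:main}

We first classify and count the resolutions. Then we count all admissible rules, and finally we turn to the probabilistic model.

\begin{teor}\label{th:main}
Let $n/2<q\le n$ and $N=n-q+1$. For an ASM $A$ of order $N$, define
\[
R_A(x,y,z,t)=1\iff x+D_A(y,z)\ge q\ .
\]
Then $A\mapsto R_A$ is a bijection from the ASMs of order $N$ onto the resolutions. Moreover, $R_A\le R_B$ if and only if $D_A\le D_B$, and $R_A$ is admissible if and only if $A$ is symmetric. The identity matrix gives $R_1$, and the antidiagonal permutation matrix gives $R_3$.
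\end{teor}

\begin{proof}
Describe a monotone rule by $D:=q-\rho$, with $\rho$ as in Proposition \ref{pr:rho}. The rule accepts when $x+D(y,z)\ge q$. The functions $D$ that occur are exactly those on $\Delta$ that equal $q$ on $y+z=n+1$ and have increments in $\{0,1\}$ in each variable.

There are $n+1-y-z$ tables with given $(y,z)\in\Delta$, and $\min(y,z)\le(n+1)/2\le q$. Counting rejected tables, the functions $\rho$ of $R_3$ and $R_1$ are, respectively,
\[
\min\{q,\ n+1-y-z\}\qquad\text{and}\qquad\min\{q-\min(y,z),\ n+1-y-z\}\ .
\]
Since $n+1=q+N$, a monotone rule is a resolution if and only if
\begin{equation}\label{eq:bounds}
\max\{0,\ y+z-N\}\le D(y,z)\le\max\{\min(y,z),\ y+z-N\}\qquad\text{on }\Delta\ .
\end{equation}

The two bounds coincide when $\min(y,z)=0$. They also coincide when $\max(y,z)\ge N$, for then $y+z-N\ge\min(y,z)$. So $D$ is prescribed except on the interior $\{1,\dots,N-1\}^2$ of the square $S_N$. This square is contained in $\Delta$, because $2N\le n+1$, and on its boundary the prescribed value is $\min(y,z)$. By Proposition \ref{pr:corner}, the restriction of $D$ to $S_N$ equals $D_A$ for a unique ASM $A$, and $A$ determines the resolution.

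Conversely, given $A$, set $D=D_A$ on $S_N$ and $D=\max\{0,y+z-N\}$ on the rest of $\Delta$. The two expressions agree on the boundary of $S_N$. An edge with an endpoint in the interior of $S_N$ lies in $S_N$, and on every other edge the second expression holds at both ends. Hence all increments are in $\{0,1\}$. The line $y+z=n+1$ misses the interior of $S_N$, so $D=q$ there. Proposition \ref{pr:corner} gives (\ref{eq:bounds}). Thus $D$ defines a resolution $R$, and the correspondence is bijective.

Let us check that $R=R_A$. This is clear on tables with $(y,z)\in S_N$. If $\max(y,z)>N$, then $x+\min(y,z)\le n-\max(y,z)<q$. Such a table is rejected by $R$, as $R\le R_1$, and by $R_A$, as $D_A(y,z)\le\min(y,z)$.

The claims on order and symmetry follow from Proposition \ref{pr:rho}. The corner sums on $S_N$ of the identity and antidiagonal matrices are $\min(y,z)$ and $\max\{0,y+z-N\}$, which are the two bounds in (\ref{eq:bounds}).
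\end{proof}

When $A$ is the matrix of a permutation $\sigma$, so that $a_{i\sigma(i)}=1$, we call $R_A$ a \emph{pairing rule}. It can be applied as follows. The supporters of $P$ alone fill, in order, a row of $N$ numbered seats, and the supporters of $Q$ alone fill a second row. Seat $i$ of the first row is paired with seat $\sigma(i)$ of the second. Each pair of occupied seats counts as one more vote for the conclusion. Theorems \ref{th:main} and \ref{th:known} give at once:

\begin{cor}\label{cor:count}
For $n/2<q\le n$, the number of resolutions is (\ref{eq:asm}), and the number of admissible resolutions is (\ref{eq:dsasm}). There are $N!$ pairing rules. Every resolution is a disjunction of pairing rules, and also a conjunction of pairing rules.
\end{cor}

\begin{remark}
Under simple majority with $n\ge3$, every paradoxical table is, in a unique way, the three-member paradox $(1,1,1,0)$ plus $m-1$ couples of voters of the types
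\[
(0,1,1,0),\qquad(1,0,0,1),\qquad(1,1,0,0),\qquad(1,0,1,0)\ .
\]
The multiplicities are $m-x$, $t$, $x+y-m-1$ and $x+z-m-1$. Each of the four moves replaces a couple of one of the first two types by a couple of one of the last two. This is the tetrahedral poset familiar in the theory of ASMs \cite{EKLP,LS}.
\end{remark}

These couples also give a voting interpretation to the entries $-1$. Let $R$ and $R'$ be simple majority resolutions for $n$ and $n+2$ members. We call them \emph{coherent} if, on passing from $R$ to $R'$,
\begin{itemize}
\item a rejection stands when the two new members contradict each other on both premises;
\item an acceptance stands when one new member accepts both premises and the other accepts exactly one.
\end{itemize}
Each of $R_1$, $R_2$, $R_3$ is coherent with its own version for $n+2$ members.

\begin{cor}\label{cor:aztec}
Let $n=2N-1$, and consider simple majority resolutions for $n$ and $n+2$ members. Each $R_A$ for $n$ members is coherent with $2^{\nu_+(A)}$ resolutions for $n+2$ members. Each $R_B$ for $n+2$ members is coherent with $2^{\nu_-(B)}$ resolutions for $n$ members. There are $2^{N(N+1)/2}$ coherent pairs. In particular, the pairing rules are exactly the resolutions that determine the rule of the smaller committee.
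\end{cor}

\begin{proof}
By Proposition \ref{pr:comp}, it suffices to show that coherence is equivalent to (\ref{eq:comp}). A table with $\max(y,z)>N$ has a majority against some premise, and keeps it when two opposite members are added. Such tables impose no condition.

Fix $(y,z)\in S_N$, so that $0\le x\le 2N-1-y-z$. The rule $R_A$ accepts when $x+D_A(y,z)\ge N$. After adding $(1,0,0,1)$, $(0,1,1,0)$, $(1,1,0,0)$ or $(1,0,1,0)$, the rule $R_B$ accepts when $x+d\ge N$, with $d$ equal respectively to
\[
D_B(y,z),\qquad D_B(y+1,z+1)-1,\qquad D_B(y+1,z),\qquad D_B(y,z+1)\ .
\]
Hence (\ref{eq:comp}) implies coherence. Conversely, suppose that one of the four inequalities $d\le d'$ in (\ref{eq:comp}) fails. By Proposition \ref{pr:corner}, $y+z-N\le d'<d\le N$. Then $x=N-d$ is in the allowed range and $x+d\ge N>x+d'$, which contradicts coherence.
\end{proof}

By \cite{EKLP}, coherent pairs thus correspond to the domino tilings of the Aztec diamond of order $N$.

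\bigskip

We now drop the requirement of following the majorities.

\begin{teor}\label{th:count}
For every $n\ge1$, the number $a_n$ of admissible rules satisfies
\[
3^{-(n+1)}\le\frac{a_n}{(4/3)^{3(n+1)^2/8}}\le 27^{\,n+1}\ .
\]
The number of monotone rules satisfies the same bounds, with the exponent $3(n+1)^2/4$ in the denominator.
\end{teor}

The proof rests on two lemmas. Put $M:=n+1$, and let $G$ be $\Delta$ or $\Delta'$. It is the set of lattice points of a right isosceles triangle, whose area $\alpha$ is $M^2/2$ or $M^2/4$. Let $\partial$ be the set of points of $G$ on the line $y+z=M$.

\begin{lema}\label{le:flat}
For every even-valued $\xi$ on $\partial$, we have $|H(\xi)|\le|H(0)|$.
\end{lema}

\begin{lema}\label{le:tile}
$W^{\alpha}\le F(G)\le27^{M}W^{\alpha}$.
\end{lema}

\begin{proof}[Proof of Lemma \ref{le:flat}]
The numbers $|H(\xi)|$ are bounded by $F(G)$. Among the even-valued maximisers, choose $\xi$ with the least oscillation $\max\xi-\min\xi$. The function $\eta:=\max\xi+\min\xi-\xi$ is also an even-valued maximiser, since changing sign and adding a constant preserve height functions. By Proposition \ref{pr:height}(1), so is $\xi\wedge\eta$. Its values lie between $\min\xi$ and $(\min\xi+\max\xi)/2$, so its oscillation is at most half that of $\xi$. Therefore $\xi$ is constant, and the maximum is $|H(0)|$.
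\end{proof}

\begin{proof}[Proof of Lemma \ref{le:tile}]
We use the standard device of gluing by reflections. The reflections in the sides of the triangle generate a group of symmetries of $\ZZ^2$. The images of the triangle tile the plane, and each orbit meets the closed triangle exactly once. The sides of the tiles lie on lines $y=c$, $z=c$ or $y\pm z=c$ with $c$ an integer. Hence every edge of $\ZZ^2$ is contained in some closed tile.

Fix $M$ and let $L\to\infty$. The square $[0,L]^2$ is covered by $r=(1+o(1))L^2/\alpha$ tiles. A height function is determined up to a constant by its increments, so $F(S_L)\le F(G)^r$. Theorem \ref{th:known}(4) gives $W^\alpha\le F(G)$.

The perimeter of the triangle carries at most $3M$ lattice points. Consecutive ones along a side are at distance at most two in $G$, so their heights differ in at most three possible ways. The side $y=0$ shares a lattice point with each of the other two. Thus there are at most $3^{3M}$ assignments of heights to the perimeter, up to a constant, and one of them has at least $27^{-M}F(G)$ extensions to $G$.

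Transport this assignment to the perimeters of all tiles by the reflection group. Any choice of extensions, tile by tile, gives a height function on $\ZZ^2$. The square $[0,L]^2$ contains $r'=(1+o(1))L^2/\alpha$ tiles, so $F(S_L)\ge(27^{-M}F(G))^{r'}$. Letting $L\to\infty$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:count}]
By (\ref{eq:h}), the number of rules is $|H(0)|$, with $G=\Delta'$ in the admissible case and $G=\Delta$ in the monotone case. Normalise the height functions on $G$ by $h(0,M)=0$. Their restrictions to $\partial$ are then even-valued, and there are at most $3^M$ of them. Lemma \ref{le:flat} yields
\[
3^{-M}F(G)\le|H(0)|\le F(G)\ .
\]
Now apply Lemma \ref{le:tile}, with $W=(4/3)^{3/2}$.
\end{proof}

We turn to the quality of the rules. The first part of the next theorem extends the ranking of $R_1$, $R_2$, $R_3$ in \cite{AF} to the whole lattice of matrices, by the same likelihood comparison. The second part is a Neyman--Pearson argument; compare \cite{AFM}, where the optimum over all admissible rules is studied.

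\begin{teor}\label{th:roc}
Assume (C1)--(C3).
\begin{enumerate}
\item If $w<\theta$, and $A\ne B$ are ASMs of order $N$ with $D_A\le D_B$, then $\WAOT_w(R_A)<\WAOT_w(R_B)$.
\item For any $w$, a best resolution is the one that accepts a paradoxical table if and only if
\begin{equation}\label{eq:np}
w\big(\gamma^{\,n-2(x+y)}+\gamma^{\,n-2(x+z)}\big)<2(1-w)\ .
\end{equation}
The rule $R_1$ is a best resolution if and only if $w\le\theta$.
\end{enumerate}
\end{teor}

\begin{proof}
1. The tables accepted by $R_B$ and not by $R_A$ are paradoxical, and have total probability $p>0$ under $P\wedge Q$. By Proposition \ref{pr:lr}, their probability under each of the other states is at most $p/\gamma$. So $\WAOT_w$ increases by at least $(1-w)p-wp/\gamma$, which is positive for $w<\theta$.

2. Bound $\FPR$ from below by the average over the states $P\wedge\neg Q$ and $\neg P\wedge Q$. This gives
\[
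w\,\FPR(R)+(1-w)\,\FNR(R)\ge1-w+\sum_{T:\,R(T)=1}\PP_{P\wedge Q}(T)\,c(T)\ ,
\]
where $2c(T)$ is the left side of (\ref{eq:np}) minus the right side. Equality holds for admissible rules. Among the rules with $R_3\le R\le R_1$, the sum is minimised by the stated one. That rule is an admissible resolution, because the set of tables defined by (\ref{eq:np}) is symmetric and closed upwards.

In particular, $R_1$ is optimal if and only if $c\le0$ on all paradoxical tables. The maximum of $c$ on them is $w/\gamma-(1-w)$, attained at $(1,m,m,0)$.
\end{proof}

Under simple majority, the height function (\ref{eq:h}) of $R_A$ is
\begin{equation}\label{eq:hD}
h(y,z)=y+z-2D_A(y,z)\qquad\text{on }S_N\ .
\end{equation}
Let $\bar h\colon[0,N]\to\mathbb R$ be the linear interpolation of the diagonal values $h(u,u)$. We now show that each resolution has its own jury theorem.

\begin{teor}\label{th:jury}
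Assume (C1)--(C3), and let $R$ be a resolution. The equation
\[
n(2\theta-1)=\bar h\big(n\theta(1-\theta)\big)
\]
has a unique solution $\theta_R$ in $[\frac12,1]$, the \emph{critical competence} of $R$, and $\theta_R\le1/\sqrt2$. Moreover,
\begin{align*}
\FPR(R)&\le e^{-2n(\theta-1/2)^2}&&\text{for all }\theta\ ,\\
\FNR(R)&\le 6\,e^{-n(\theta-\theta_R)^2/128}&&\text{if }\theta>\theta_R\ ,\\
\TPR(R)&\le 6\,e^{-n(\theta-\theta_R)^2/128}&&\text{if }\theta<\theta_R\ .
\end{align*}
\end{teor}

\begin{proof}
A false positive requires a majority in favour of a false premise, so the first bound is Hoeffding's inequality.

Put $g(\theta):=2\theta-1-\bar h(n\theta(1-\theta))/n$. The function $\bar h$ is $2$-Lipschitz, so $g'(\theta)\ge4(1-\theta)$ almost everywhere on $[\frac12,1]$, and $g$ is strictly increasing. From $0\le\bar h(u)\le2u$ we get $g(\frac12)\le0\le g(1/\sqrt2)$. This proves the claims on $\theta_R$. With $\delta:=|\theta-\theta_R|$, integration gives
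\[
|g(\theta)|\ge2\delta\,(2-\theta-\theta_R)\ge\delta/2\ .
\]

Under $P\wedge Q$, the mean of $x-t$ is $n(2\theta-1)$, and the means of $y$ and $z$ are $u:=n\theta(1-\theta)$. By Hoeffding's inequality, outside an event of probability at most $6e^{-n\delta^2/128}$,
\[
|x-t-n(2\theta-1)|\le n\delta/4,\qquad|y-u|\le n\delta/16,\qquad|z-u|\le n\delta/16\ .
\]
Since $h$ is a height function on $\Delta$, we have $|h(y,z)-\bar h(u)|\le|y-u|+|z-u|+1$. Hence $x-t-h(y,z)$ differs from $ng(\theta)$ by at most $3n\delta/8+1$. If $n\delta>8$, this is less than $n|g(\theta)|$, and by (\ref{eq:h}) the decision follows the sign of $g(\theta)$. If $n\delta\le8$, the claimed bounds exceed $1$.
\end{proof}

Our last result describes a rule chosen at random. An admissible rule typically ignores the connective $\wedge$, and merely compares the total numbers of favourable and unfavourable votes on the premises. The critical competence of a resolution, on the other hand, typically falls in a very short interval.

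\begin{teor}\label{th:typical}
The following statements hold with probability tending to $1$ as $n\to\infty$.
\begin{enumerate}
\item A uniformly chosen admissible rule accepts all tables with $x-t\ge4\sqrt{n\log n}$, and rejects all tables with $x-t\le-4\sqrt{n\log n}$.
\item For odd $n$, simple majority and fixed $\varepsilon>0$, a rule $R$ chosen uniformly among all resolutions satisfies
\[
\frac{\sqrt5-1}{2}-\varepsilon\le\theta_R\le\frac58+\varepsilon\ .
\]
\end{enumerate}
\end{teor}

\begin{proof}
1. The height function is uniform on $H(0)$, with $G=\Delta'$. Its mean is zero, by the symmetry $h\mapsto-h$. Apply Proposition \ref{pr:height}(3), with $d=n+1$ and $s=4\sqrt{n\log n}$, at each of the $O(n^2)$ vertices, and use (\ref{eq:h}).

2. By Theorem \ref{th:main} and (\ref{eq:hD}), $h$ is uniform among the height functions on $S_N$ that equal $|y-z|$ on the boundary. Put $s:=3\sqrt{N\log N}$. By Proposition \ref{pr:height}(3), the event
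\[
\Omega:=\{|h-\EE h|\le s\text{ on all of }S_N\}
\]
has probability $1-O(N^{-5/2})$. The maps that replace $h(y,z)$ by $N-h(N-y,z)$, or by $h(z,y)$, preserve the boundary values and hence the law of $h$. With $c:=\lfloor N/2\rfloor$, it follows that
\begin{equation}\label{eq:mid}
|\EE h(c,u)-N/2|\le\tfrac12\ ,\qquad|\EE h(u,c)-N/2|\le\tfrac12\qquad\text{for }0\le u\le N\ .
\end{equation}
For $u\le c$, we deduce $\EE h(u,u)\ge\EE h(c,u)-(c-u)\ge u-\frac12$.

For an upper bound, consider the quadrant $S_c$. Let $\chi\in\{0,1\}$ be the parity of $y+z$ on its boundary. Since $\chi\le2-\chi$, Proposition \ref{pr:height}(2) gives $\EE_\chi h\le2-\EE_\chi h$, that is, $\EE_\chi h\le1$ on $S_c$.

Choose an even integer $b$ between $N/2+s+1$ and $N/2+s+3$. On $\Omega$, our random function is at most $b$ on the boundary of $S_c$: on two sides this follows from (\ref{eq:mid}), and on the other two it is at most $c$. Given these boundary values, which have the parity of $\chi$, it is uniform inside $S_c$. Comparing them with $b+\chi$, we find that its conditional mean is at most $b+1$. Since $|h|\le2N$, the complement of $\Omega$ contributes $o(1)$, and $\EE h\le N/2+O(s)$ on $S_c$.

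Now $n/4\le c+1$ and $\bar h$ is Lipschitz. Therefore, on $\Omega$,
\[
u-o(n)\le\bar h(u)\le n/4+o(n)\qquad\text{uniformly for }0\le u\le n/4\ .
\]
The function $g$ of the previous proof then satisfies, uniformly in $\theta\in[\frac12,1]$,
\[
2\theta-\tfrac54-o(1)\le g(\theta)\le\theta^2+\theta-1+o(1)\ .
\]
Evaluating at its zero $\theta_R$ finishes the proof.
\end{proof}

\section{Examples}\label{s:ex}

For $n=3$ there is one paradoxical table, and the only resolutions are $R_1$ and $R_3$. The admissible rules can be counted by hand from (\ref{eq:h}). There are, successively, $2$ choices for $h(1,2)$, $3$ for the pair $h(0,3),h(0,2)$, $3$ for the pair $h(1,1),h(0,1)$, and $2$ for $h(0,0)$. This recovers the value $36$ of \cite{AF}.

For $n=5$ and simple majority there are four paradoxical tables and seven resolutions, listed in Table \ref{tab:five}. Six are pairing rules. The seventh has matrix
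\[
A^*=\begin{pmatrix}0&1&0\\1&-1&1\\0&1&0\end{pmatrix},
\]
and accepts a paradoxical table when one of the premises has four votes.

\begin{table}[h]\centering
\begin{tabular}{c|ccccccc}
$(x,y,z,t)$ & $321$ & $231$ & $312$ & $A^*$ & $132$ & $213$ & $123$\\ \hline
$(2,1,2,0)$ & 0&1&0&1&1&1&1\\
$(2,2,1,0)$ & 0&0&1&1&1&1&1\\
$(2,1,1,1)$ & 0&0&0&0&1&0&1\\
$(1,2,2,0)$ & 0&0&0&0&0&1&1
\end{tabular}
\caption{The resolutions for five members. A permutation is written $\sigma(1)\sigma(2)\sigma(3)$.}\label{tab:five}
\end{table}

The path-by-path rule has corner sums $\max\{\lfloor\min(y,z)/2\rfloor,\ y+z-N\}$ on $S_N$. It is the pairing rule $4231$ for $n=7$, and the pairing rule $52431$ for $n=9$.

Table \ref{tab:numbers} gives the counts for several sizes. With qualified majorities they depend only on the size $N$ of a blocking minority. A jury of twelve has $7$ resolutions if ten votes are required, and $42$ if nine are.

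\begin{table}[h]\centering
\begin{tabular}{l|rrrrrrr}
$n$ & 3&5&7&9&11&13&15\\ \hline
Paradoxical tables & 1&4&10&20&35&56&84\\
Resolutions & 2&7&42&429&7436&218348&10850216\\
Admissible resolutions & 2&5&16&67&368&2630&24376\\
Pairing rules & 2&6&24&120&720&5040&40320
\end{tabular}
\caption{Counts under simple majority.}\label{tab:numbers}
\end{table}

On $[0,n/4]$, the functions $\bar h$ of $R_1$, $R_2$ and $R_3$ are $0$, $u+O(1)$ and $2u+O(1)$. Their critical competences therefore tend to
\[
\frac12\ ,\qquad\frac{\sqrt5-1}{2}\approx0.618\ ,\qquad\frac1{\sqrt2}\approx0.707\ .
\]
The two extreme values are known from List \cite{List}. By Theorem \ref{th:typical}, in a large committee the critical competence of the path-by-path rule is within $0.007$ of that of almost every resolution.

\section{Discussion}\label{s:disc}

Anonymity, monotonicity and respect for consistent majorities leave a committee with exactly one thing to choose: an alternating sign matrix. The two classical rules are the ends of the resulting lattice. Under (C1)--(C3) and for $w<\theta$, every step towards the issue-by-issue end is an improvement in ROC space.

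Admissibility alone is a much weaker requirement. The involution $h\mapsto-h$ sends an admissible rule $R$ to $1-R(t,y,z,x)$, and under $P\wedge\neg Q$ the law of the table is invariant under the exchange of $x$ and $t$. The false positive rates of the two rules thus add up to $1$. In our model, at least half of the admissible rules have $\FPR\ge\frac12$, whatever the size and competence of the committee.

Other theorems on ASMs can now be read as statements on voting. For example, let $(y/N,z/N)$ tend to a point $(u,v)\in[0,\frac12]^2$ with $(2u-1)^2+(2v-1)^2-4uv>1$. Aggarwal's arctic boundary theorem \cite{Agg} implies that a uniform ASM vanishes on $[1,y]\times[1,z]$ with probability tending to $1$. Almost every resolution then decides such tables case by case.

Several questions remain. For the number of all admissible rules we have obtained the growth constant, but no exact formula. The second part of Theorem \ref{th:typical} concerns all resolutions. We expect it to hold for the admissible ones too, but we have not proved this, nor identified the limiting critical competence. Finally, the classification is specific to two premises, and we know of no comparable description for three or more.

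\section*{Appendix}

\paragraph{Proof of Proposition \ref{pr:rho}}
Fix $(y,z)$ with $L:=n-y-z\ge0$. Let $T_0,\dots,T_L$ be the tables with these middle entries, and $T'_0,\dots,T'_{L-1}$ those with middle entries $(y+1,z)$, both indexed by $x$. The moves from $t$ to $y$ and from $y$ to $x$ give the chain
\[
T_0<T'_0<T_1<\dots<T'_{L-1}<T_L\ .
\]
A rule is monotone on this chain if and only if it rejects an initial segment. This means that it rejects the first $\rho$ tables $T_i$ and the first $\rho'$ tables $T'_i$, with $\rho-\rho'\in\{0,1\}$. The same holds with $z$ in place of $y$, and each of the four moves is a step in one of these chains. So a monotone rule has the stated form.

Conversely, a function $\rho$ as in the statement satisfies $0\le\rho(y,z)\le n+1-y-z$. It therefore counts the tables rejected by the rule it defines, which proves uniqueness. That rule is monotone on all the chains. \qed

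\paragraph{Proof of Proposition \ref{pr:lr}}
Changing $P$ from true to false turns $x+y$ correct judgements into wrong ones, and $n-x-y$ wrong ones into correct ones. This multiplies the probability of the table by $\gamma^{\,n-2(x+y)}$. The argument for $Q$ is the same.

For a symmetric rule, the two states with exactly one true premise give the same probability of acceptance. Since $\theta>1-\theta$, the votes under $\neg P\wedge\neg Q$ and under $P\wedge\neg Q$ can be coupled so that the first table is below the second. For a monotone rule, the state $\neg P\wedge\neg Q$ thus gives no larger probability. \qed

\paragraph{Proof of Proposition \ref{pr:corner}}
Taking corner sums is a bijection from integer matrices onto the integer functions on $S_N$ that vanish on the axes. The increments of $D_A$ are the initial partial sums of the rows and columns of $A$. An integer matrix is an ASM exactly when these partial sums are in $\{0,1\}$ and the complete sums are $1$. The last condition says that $D_A(y,N)=y$ and $D_A(N,z)=z$. The bounds follow by moving from $(y,z)$ to the sides of the square. \qed

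\paragraph{Proof of Proposition \ref{pr:comp}}
Write the corner sums of an ASM at $(i-1,j-1)$, $(i,j-1)$, $(i-1,j)$ and $(i,j)$ as $d$, $d+a$, $d+b$ and $d+c$. Then $a,b,c-a,c-b\in\{0,1\}$, and the entry in position $(i,j)$ is $c-a-b$.

Fix $B$, and use this notation for its entry $(y+1,z+1)$. Condition (\ref{eq:comp}) confines $D_A(y,z)-d$ to the interval $[\max(0,c-1),\min(a,b)]$. This interval contains two integers if the entry is $-1$, and one otherwise. Every choice gives an ASM. Indeed, (\ref{eq:comp}) forces the right boundary values, and it implies
\[
D_A(y,z)\le D_B(y+1,z)\le D_A(y+1,z)\le D_B(y+1,z+1)\le D_A(y,z)+1\ ,
\]
and likewise in the other variable.

Now fix $A$, and use the notation for its entry $(i,j)$. The prescribed boundary values of $D_B$ satisfy their share of (\ref{eq:comp}). For $1\le i,j\le N$, condition (\ref{eq:comp}) confines $D_B(i,j)-d$ to $[\max(a,b),\min(c,1)]$. This interval contains two integers if the entry is $+1$, and one otherwise. Every choice again gives an ASM, because (\ref{eq:comp}) implies $D_B(y,z)\le D_B(y+1,z)$ and $D_B(y+1,z+1)\le D_B(y,z+1)+1$, and likewise in the other variable.

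Let $p_N$ be the number of compatible pairs. Since $\nu_+(A)=N+\nu_-(A)$, for $N\ge2$ we have
\[
p_N=\sum_A2^{\nu_+(A)}=2^N\sum_A2^{\nu_-(A)}=2^Np_{N-1}\ ,
\]
and $p_1=2$. \qed

\paragraph{Proof of Proposition \ref{pr:height}}
Since $G$ is connected, all functions in $H(\xi)\cup H(\eta)$ have the same parity at each vertex. The maximum and the minimum of two height functions with these parities change by at most $1$ along an edge, and they change parity. So they are again height functions, and these functions form a distributive lattice. Daykin's inequality \cite{D} states that for finite subsets $\mathcal A,\mathcal B$ of a distributive lattice,
\[
|\mathcal A|\,|\mathcal B|\le|\mathcal A\vee\mathcal B|\,|\mathcal A\wedge\mathcal B|\ ,
\]
where the operations are applied to all pairs of elements.

Part 1 is the case $\mathcal A=H(\xi)$, $\mathcal B=H(\eta)$.

For part 2, take $\mathcal A=\{h\in H(\xi):h(v)\ge k\}$ and $\mathcal B=H(\eta)$. Then $\mathcal A\wedge\mathcal B\subset H(\xi)$ and $\mathcal A\vee\mathcal B\subset\{h\in H(\eta):h(v)\ge k\}$. Hence $\PP_\xi\{h(v)\ge k\}\le\PP_\eta\{h(v)\ge k\}$ for every $k$.

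For part 3 we follow the martingale argument of Cohn, Elkies and Propp \cite{CEP}. Reveal $h$ one vertex at a time along a path from $\partial$ to $v$. At each step there are at most two possible new values, and they differ by $2$. The two enlarged boundary conditions satisfy $\zeta\le\zeta'\le\zeta+2$. By part 2, the corresponding conditional means of $h(v)$ differ by at most $2$. So the martingale of conditional means has at most $d$ increments, each conditionally confined to an interval of length $2$. The Azuma--Hoeffding inequality gives the bound. \qed

\end{document}
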